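\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{deff}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Exact Stepsizes for a Distributed Primal-Dual Proximal Algorithm\\ with Private Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed primal-dual algorithm of Latafat, Stella and Patrinos the agents have private costs and stepsizes, but share a parameter $\theta$. We ask whether they need to agree on it, and what each choice costs in stepsize. We show that no agreement is needed. The algorithm converges under a matrix inequality in which the graph Laplacian has coefficient $3/4$ and each agent has a coefficient $c(\theta_i)$, given in closed form. For parameters in $[0,1]\cup[3/2,9/4]$ this inequality is necessary and sufficient on every network. Agreement over time does matter: alternating between any two values of $\theta$ can cause divergence at arbitrarily small stepsizes. The function $c$ is optimal for monotone operators at every $\theta$, and we also find the optimal function for quadratic costs. These grow like $\theta^2$ and $\theta$. For general convex costs we prove that the true order is $\theta\log^2\theta$.
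\end{abstract}

\section{Introduction}

This paper concerns a network of $N$ agents that cooperate to solve
\begin{equation}\label{eq:problem}
\underset{x\in\R^n}{\text{minimize}}\ \sum_{i=1}^N f_i(x)+g_i(C_ix),
\end{equation}
where the proper closed convex functions $f_i,g_i$ and the matrix $C_i$ are known only to agent $i$. Regularized regression with scattered data and distributed model predictive control are typical instances.

Latafat, Stella and Patrinos \cite{LSP} derived a method for \eqref{eq:problem} from Asymmetric Forward-Backward-Adjoint splitting \cite{AFBA}. It depends on a parameter $\theta\ge0$, and $\theta=2$ gives the method of Chambolle and Pock \cite{CP}. They prove convergence when
\begin{equation}\label{eq:old}
\bar\sigma\bar\tau\,(\theta^2-3\theta+3)\,\|\cL\otimes I_n+C^\top C\|<1,
\end{equation}
where $\bar\sigma,\bar\tau$ are the largest primal and dual stepsizes, $\cL$ is the graph Laplacian and $C=\blkdiag(C_i)$. In their algorithm, however, $\theta$ occurs only in the local steps, and the communication step does not involve it. Each agent could therefore use a value of its own. We ask whether this is safe, and how far the choice of one agent restricts the stepsizes of the network.

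Earlier work treats a single parameter. He, Ma, Xu and Yuan \cite{HMXY} study the centralized iteration for $\theta\in[1,2]$. They obtain the factor in \eqref{eq:old} and show that its minimum $3/4$ cannot be lowered. Their sufficient condition is relaxed in \cite{JLCW}. For $\theta=2$ the factor $1$ can be replaced by $3/4$, and this is sharp \cite{LY,BUG}, also with matrix stepsizes \cite{MCJH}. The results of \cite{BUG,U} on other extrapolation parameters concern a different iteration, which has no correction step. On networks, optimal stepsizes for smooth costs are given in \cite{ZLY} and local stepsize rules in \cite{LFP}. We claim no novelty for scalar stepsize bounds with convex costs and a common $\theta\in[1,2]$. Our contributions are the following.
\begin{enumerate}[(i)]
\item For arbitrary private parameters $\theta_i\ge0$ we give a convergence condition in which the contributions of the graph and of the agents add up. It covers maximally monotone operators and gives a linear rate for piecewise linear-quadratic costs (Theorem~\ref{thm:suff}).
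\item We find the exact set of convergent stepsizes for each given graph and matrices $C_i$. This is done for private parameters in $[0,1]\cup[3/2,9/4]$ and, for monotone operators, for every common $\theta\in[0,9/4]$ (Theorem~\ref{thm:exact}). Parameters that keep changing can destroy convergence (Theorem~\ref{thm:switch}).
\item For every $\theta\ge0$ we find the best factor in \eqref{eq:old} for monotone operators and for quadratic costs (Theorem~\ref{thm:const}). For convex costs the best factor has order $\theta\log^2\theta$ (Theorem~\ref{thm:log}). Thus both a monotone operator analysis and a test on quadratic costs misjudge the admissible stepsizes by unbounded factors.
\end{enumerate}

The convergence proof uses Zames--Falb multipliers \cite{ZF}, as \cite{LRP} does for gradient methods, and a homotopy in the spirit of \cite{MR}. Since nothing here is strongly convex, the usual frequency inequality degenerates at frequency zero, so we prove the criterion that we need. Ruling out multipliers by combining frequencies appears in \cite{ZCH}, and counterexamples built from interpolated cycles appear in \cite{GTD}.

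Section~\ref{sec:form} fixes the setting. Section~\ref{sec:alg} treats private parameters, and Section~\ref{sec:const} determines the optimal constants.

\section{Problem Formulation}\label{sec:form}

The agents are the vertices of an undirected graph, and $\mathcal N_i$ is the set of neighbors of $i$. Let $x=(x_1,\dots,x_N)$, and let $Ax$ list the differences $x_i-x_j$ over the arbitrarily oriented edges. With $F_i=\partial f_i$ and $H_i=\partial g_i^*$, the optimality conditions of \eqref{eq:problem} are
\begin{equation}\label{eq:kkt}
0\in F_ix_i+C_i^\top y_i+(A^\top w)_i,\qquad C_ix_i\in H_iy_i\quad(i=1,\dots,N),\qquad Ax=0 .
\end{equation}

\begin{ass}\label{ass}
The graph is connected, the operators $F_i,H_i$ are maximally monotone, and \eqref{eq:kkt} has a solution.
\end{ass}

We consider three nested classes of data that satisfy Assumption~\ref{ass}. The \emph{monotone} class has no further restriction. In the \emph{convex} class the operators come from functions $f_i,g_i$ as above. In the \emph{quadratic} class each of these functions is a convex quadratic plus the indicator of an affine subspace.

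Agent $i$ has stepsizes $\sigma_i,\tau_i>0$, and each edge has a stepsize $\kappa_{ij}=\kappa_{ji}>0$. The corresponding diagonal matrices are $\Sigma,\Gamma,\Pi$, and $\cL_\kappa=A^\top\Pi A$ is the weighted Laplacian. We write $J_F=(I+F)^{-1}$, which is the proximal mapping when $F$ is a subdifferential.

\section{Distributed Primal-Dual Algorithm with Private Parameters}\label{sec:alg}

The following is \cite[Algorithm 1]{LSP} with $\theta$ replaced by $\theta_i\ge0$.

\medskip\noindent\textbf{Algorithm 1.} Choose $x_i^0,y_i^0,\rho_i^0$ with $\sum_i\rho_i^0=0$. For $k=0,1,\dots$, agent $i$ computes
\begin{align*}
x_i^{k+1}&=J_{\sigma_iF_i}\big(x_i^k-\sigma_i\rho_i^k-\sigma_iC_i^\top y_i^k\big),\\
v_i^{k+1}&=J_{\tau_iH_i}\big(y_i^k+\tau_iC_i(\theta_ix_i^{k+1}+(1-\theta_i)x_i^k)\big),\\
y_i^{k+1}&=v_i^{k+1}+\tau_i(2-\theta_i)C_i(x_i^{k+1}-x_i^k),\\
\rho_i^{k+1}&=\rho_i^k+\textstyle\sum_{j\in\mathcal N_i}\kappa_{ij}\big((2x_i^{k+1}-x_i^k)-(2x_j^{k+1}-x_j^k)\big).
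\end{align*}
The condition on $\rho^0$, which is implicit in \cite{LSP}, lets us write $\rho^k=A^\top w^k$ with $w^{k+1}=w^k+\Pi A(2x^{k+1}-x^k)$. We say that the algorithm \emph{converges on a class} if $u^k=(x^k,y^k,w^k)$ tends to a solution of \eqref{eq:kkt} for all operators in the class and all starting points. In all our counterexamples $x^k$ itself fails to converge.

For the analysis, subtract a solution from the iterates, and multiply $x$ by $\Sigma^{-1/2}$, $y$ and $v$ by $\Gamma^{-1/2}$, and $w$ by $\Pi^{-1/2}$. All stepsizes become $1$, and $C,A$ become
\[
K=\blkdiag(K_i)=\Gamma^{1/2}C\Sigma^{1/2},\qquad W=\Pi^{1/2}A\Sigma^{1/2}.
\]
The transformed product operators $F,H$ satisfy $0\in F0$ and $0\in H0$. The iteration is a map $u^{k+1}=\cT u^k$ whose fixed points are the solutions.

Let $\zeta$ be the delay, $(\zeta p)^k=p^{k-1}$, and put
\[
\delta_i=2-\theta_i,\qquad \Delta=1-\zeta,\qquad t=2-\zeta-\zeta^{-1},\qquad R_i=\zeta(1+\Delta-\delta_i\Delta^2)=1+t\zeta(1+\delta_i\zeta).
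\]
Symbols such as $\delta$ and $R$ without an index denote the corresponding block scalar matrices. With $r=w-Wx$, the iteration says that $a^k\in Fx^k$ and $b^k\in Hv^k$ for $k\ge2$, where
\begin{equation}\label{eq:loop}
a=-\Delta(I-W^\top W+\zeta K^\top\delta K)x-\zeta K^\top v-W^\top r,\qquad
b=-\Delta v+\zeta^{-1}RKx,\qquad \Delta r=Wx.
\end{equation}
Conversely, two-sided sequences with these properties give an orbit, with $y=v+\delta K\Delta x$ and $w=r+Wx$.

We also regard $\zeta$ as a complex number. For $\zeta=e^{-\ii\omega}$ we have $t=|\Delta|^2\in[0,4]$ and
\begin{equation}\label{eq:symbols}
\Delta=\tfrac t2+\ii\sin\omega,\qquad \Delta\zeta=\tfrac t2(3-t)+\ii(1-t)\sin\omega,\qquad |R|^2=1+2(1+\delta)t-\delta(2-\delta)t^2 .
\end{equation}

\begin{deff}[Multiplier]
A multiplier is a function $M=1+\sum_{j\ne0}m_j(1-\zeta^j)$ on the unit circle with $m_j\ge0$ and $\sum j^2m_j<\infty$. Its first moment is $\sum jm_j$. It is symmetric if $m_j=m_{-j}$ for all $j$.
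\end{deff}

Given multipliers $M,Q_1,\dots,Q_N$ with equal first moments, define the Hermitian form
\[
\cH(\xi,\eta,\nu)=\frac1t\re\Big\{M\Delta\,\xi^*(I-W^\top W+\zeta K^\top\delta K)\xi+\bar M\Delta\|\eta\|^2+\Delta\,\nu^*\bar Q\nu+\zeta(K\xi)^*(M-\bar RQ)\nu\Big\}.
\]
It extends continuously to $\zeta=1$, because $M-\bar R_iQ_i$ has a double zero there.

\begin{lem}\label{lem:mult}
Suppose that $I+K^\top\delta K\succ0$. Suppose that, for all $|\zeta|=1$, the form $\cH$ is positive definite on the subspace $\{\Delta\eta=W\xi\}$, and that this remains true when $(K,W)$ is replaced by $(hK,hW)$, $h\in[0,1]$. Then Algorithm 1 converges on the convex class, and the convergence is $R$-linear for piecewise linear-quadratic $f_i,g_i$. If the multipliers are symmetric, it converges on the monotone class.
\end{lem}

\begin{proof}
\emph{Step 1: finite multipliers.} By compactness there are $\epsilon,\varrho>0$ such that, for all $\zeta$ and $h$,
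\begin{equation}\label{eq:finsler}
\cH+\varrho\|\Delta\eta-hW\xi\|^2\ge\epsilon\|(\xi,\eta,\nu)\|^2 .
\end{equation}
Truncate the multipliers. Then restore equality of the first moments by adding to each $Q_i$ a small nonnegative multiple of $1-\zeta$ or of $1-\zeta^{-1}$; symmetric multipliers need no such term. These approximations converge in $C^2$, so their forms converge uniformly. After halving $\epsilon$ we may assume that the multipliers are Laurent polynomials.

\emph{Step 2: an energy inequality.} Fix $h$ and absorb it into $K,W$. Let $d^k=u^k-u^{k-1}$ and $S_T=\sum_{k=1}^T\|d^k\|^2$. We show that
\begin{equation}\label{eq:energy}
\|u^T\|^2+S_T\le B\big(\|u^0\|^2+\|d^{T+1}\|^2\big)\qquad(T\ge0).
\end{equation}
Here and below, constants do not depend on $h,T,F,H$ or the orbit. Call a quantity \emph{negligible} if it is $O(\|u^0\|^2+\|u^T\|\|d^{T+1}\|+\|d^{T+1}\|^2)$, and write $\simeq$ for equality up to such quantities.

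Put $[p,q]=\sum_{k=k_0}^{T+k_0}\ip{p^k}{q^k}$, where the fixed integer $k_0$ exceeds all shifts used below by at least $3$. The map $\cT$ is uniformly Lipschitz and fixes $0$. So at indices near $k_0$ all sequences are $O(\|u^0\|)$. At indices near $T+k_0$ the quantities $u^k-u^T$, $\Delta x$, $\Delta v$ and $\Delta r=Wx=\Delta w-W\Delta x$ are $O(\|d^{T+1}\|)$. Hence a shift can be moved across $[\cdot,\cdot]$ at negligible cost whenever one argument is an increment.

Near $T+k_0$, \eqref{eq:loop} gives $a=-K^\top v-W^\top r$ and $b=Kx$ up to $O(\|d^{T+1}\|)$. Thus $\ip{a^k}{x^k}+\sum_i\ip{b_i^k}{v_i^k}$ is negligible there. Its terms are nonnegative, so each of them is negligible, and so is each $\ip{v_i^k}{K_ix_i^k}$. Shifts can therefore be moved across $[v_i,K_ix_i]$ as well.

Next, $[x,Ma]$ is nonnegative up to a negligible term. Indeed $[x,a]\ge0$. For symmetric $M$ we use
\[
[x,(2-\zeta^j-\zeta^{-j})a]\simeq[(1-\zeta^j)x,(1-\zeta^j)a]\ge0 .
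\]
In the convex class, $F=\partial\phi$ with $\phi\ge\phi(0)=0$. Then
\[
\ip{x^k}{a^k-a^{k-j}}\ge\phi^*(a^k)-\phi^*(a^{k-j}),\qquad 0\le\phi^*(a^k)\le\ip{a^k}{x^k},
\]
and the sum of these lower bounds telescopes to negligible terms. The same arguments apply to $[v_i,\bar Q_ib_i]$, where $\bar Q_i(\zeta)=Q_i(\zeta^{-1})$.

Now expand $-[x,Ma]-[v,\bar Qb]$ by \eqref{eq:loop}. For a real Laurent polynomial $\Theta$ we can write $\Theta\Delta=\Theta(1)\Delta+t\Theta_1$ with $\Theta_1$ a Laurent polynomial. For $p\in\{x,v,r\}$ and a symmetric matrix $P$, summation by parts gives
\[
[p,\Theta\Delta Pp]\simeq\tfrac12\Theta(1)\ip{p}{Pp}_{T+k_0}+\big[\Delta p,(\tfrac12\Theta(1)+\Theta_1)P\Delta p\big],
\]
and $\re(\frac12\Theta(1)+\Theta_1)=\re(\Theta\Delta)/t$. This handles the terms quadratic in $x$ and in $v$, and also $[x,MW^\top r]=[\Delta r,Mr]\simeq[r,\bar M\Delta r]$. Up to negligible terms, the mixed terms add up to
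\[
[Kx,\zeta(M-\bar RQ)v]\simeq[K\Delta x,\,t^{-1}\zeta(M-\bar RQ)\Delta v].
\]
Extend $(\Delta x,\Delta r,\Delta v)$ by zero outside the summation range, which is again a negligible change. By Parseval's identity, the sums over increments become the mean over the circle of $\cH$, evaluated at the Fourier transforms of these three sequences. The penalty in \eqref{eq:finsler} is negligible, since $\Delta(\Delta r)=W\Delta x$ except at the two ends. Therefore
\[
\tfrac12\big(\ip{x}{(I+K^\top\delta K)x}+\|v\|^2+\|r\|^2\big)_{T+k_0}+\epsilon\sum_{k=k_0}^{T+k_0}\|(\Delta x,\Delta r,\Delta v)^k\|^2
\]
is at most a negligible quantity. Since $y=v+\delta K\Delta x$ and $w=r+Wx$, Young's inequality gives \eqref{eq:energy}.

\emph{Step 3: removing $d^{T+1}$.} By \eqref{eq:energy},
\[
S_{T+1}-B\|u^0\|^2\ge(1+1/B)(S_T-B\|u^0\|^2).
\]
Call an orbit \emph{slow} if $\|u^k\|^2=O(\vartheta^k)$ for some $\vartheta<1+1/B$. On a slow orbit the right side can never be positive. With $B_1^2=B+B^2$ we get
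\begin{equation}\label{eq:stable}
S_\infty\le B\|u^0\|^2,\qquad \|u^k\|\le B_1\|u^0\|\quad\text{for all }k.
\end{equation}
For $h=0$ the map $\cT_h$ is nonexpansive, so all its orbits are slow. Choose $m$ with $(B_1+1)^{2/m}<1+1/B$. Resolvents are nonexpansive, so $\|\cT_h^mu-\cT_{h'}^mu\|\le B_2|h-h'|\|u\|$ for a constant $B_2$. If all orbits are slow at $h$ and $|h-h'|\le1/B_2$, then $\|\cT_{h'}^mu\|\le(B_1+1)\|u\|$, and all orbits are slow at $h'$. Finitely many such steps prove \eqref{eq:stable} for $h=1$.

\emph{Step 4: convergence.} By \eqref{eq:stable} the orbit is bounded and $d^k\to0$, so it has a cluster point $u^\star$ that is a fixed point. The bounds \eqref{eq:stable} hold relative to every solution and from every starting time. Thus $\|u^k-u^\star\|\le B_1\|u^j-u^\star\|$ for $k\ge j$, and $u^k\to u^\star$.

For piecewise linear-quadratic costs $\cT$ is piecewise affine \cite[Proposition 12.30]{RW}. By Robinson's theorem \cite{Rob} there is then a $B_3$ with $\dist(u,\operatorname{Fix}\cT)\le B_3\|u-\cT u\|$ whenever $\|u-\cT u\|$ is small enough. For large $j$ this gives $\sum_{k>j}\|d^k\|^2\le BB_3^2\|d^{j+1}\|^2$. These tails therefore decay geometrically, and so does $\|u^k-u^\star\|$.
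\end{proof}

The coefficient that an agent contributes to the stepsize condition is the continuous function
\begin{equation}\label{eq:c}
c(\theta)=\begin{cases}
2-\theta,&0\le\theta\le1,\\
\theta^2-3\theta+3,&1\le\theta\le3/2,\\
3/4,&3/2\le\theta\le9/4,\\
3(\theta-2),&9/4\le\theta\le3,\\
\theta^2-3\theta+3,&\theta\ge3.
\end{cases}
\end{equation}
The fourth piece reflects the bound $1/3$ for the inertial proximal point method \cite{AA}, to which the algorithm reduces for one agent with $g=0$ and $C=I$.

\begin{thm}\label{thm:suff}
Let $\theta_1,\dots,\theta_N\ge0$ be arbitrary. If
\begin{equation}\label{eq:lmi}
\Sigma^{-1}\succ\tfrac34\cL_\kappa+\blkdiag\big(c(\theta_i)\,\tau_iC_i^\top C_i\big),
\end{equation}
then Algorithm 1 converges on the monotone class. For piecewise linear-quadratic $f_i,g_i$ the convergence is $R$-linear.
\end{thm}

\begin{proof}
Take symmetric multipliers, and put $\lambda_i=M/Q_i>0$. The form $\cH$ is positive definite in $\nu$, and by \eqref{eq:symbols}
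\begin{equation}\label{eq:schur}
\frac2M\min_\nu\cH=\|\xi\|^2-\|W\xi\|^2+\|\eta\|^2-\sum_ie_i\|K_i\xi_i\|^2,\qquad e_i=\delta_i(t-3)+\frac{|\lambda_i-R_i|^2}{\lambda_it^2}.
\end{equation}
Drop the index and let $\lambda=1+\mu t$. Then
\[
|\lambda-R|^2/t^2=(1+\delta-\mu)^2+(\mu-\delta)t+\mu\delta t(4-t),
\]
and so, with $c=c(\theta)$,
\[
\lambda(c-e)=c+3\delta-(1+\delta-\mu)^2+\mu(c-1-\delta)t .
\]
Choose $\mu\ge0$ as follows.
\[
\begin{array}{c|c|c}
\theta&\mu&\lambda(c-e)\\\hline
{[0,1]}&\delta-1&(\delta-1)(4-t)\\
{[1,3/2]\cup[3,\infty)}&0&0\\
{[3/2,9/4]}&1/2-\delta&(1-2\delta)(1+4\delta)(4-t)/8\\
{[9/4,3]}&1+\delta&-(1+\delta)(1+4\delta)t
\end{array}
\]
In each case $e\le c(\theta)$ for $t\in[0,4]$.

These ratios must be realized with one $M$ for all agents. Let $\bar\mu=\max_i\mu_i$, $M=1+\bar\mu t$ and $Q_i=M/(1+\mu_it)$. For $\mu_i>0$,
\[
Q_i=\frac{\bar\mu}{\mu_i}-\Big(\frac{\bar\mu}{\mu_i}-1\Big)\frac1{1+\mu_it},
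\]
and $1/(1+\mu_it)$ has positive, geometrically decaying Fourier coefficients. Hence every $Q_i$ is a symmetric multiplier.

If $\Delta\eta=W\xi$, then $\|\eta\|^2\ge\|W\xi\|^2/4$. So \eqref{eq:lmi} makes \eqref{eq:schur} positive for $(\xi,\eta)\ne0$, also after scaling by $h$. Finally $I+K^\top\delta K\succ0$, since $c(\theta_i)\ge-\delta_i$. Apply Lemma~\ref{lem:mult}.
\end{proof}

We turn to necessity. For $t\in(0,4]$ define
\begin{equation}\label{eq:ct}
c_t(\theta)=\delta(t-3)+\frac{2(|R|-\re R)}{t^2},\qquad\text{so that}\qquad e=c_t(\theta)+\frac{(\lambda-|R|)^2}{\lambda t^2}
\end{equation}
in \eqref{eq:schur}. At $t=4$ we have $R=4\delta-3$, and $\im R=O(\omega^3)$ as $\omega\to0$. Hence
\begin{equation}\label{eq:ends}
c_4(\theta)=\max\{2-\theta,\,3/4\},\qquad \lim_{t\to0}c_t(\theta)=3(\theta-2).
\end{equation}
Consider the inequalities
\begin{equation}\label{eq:family}
\Sigma^{-1}\succ\big(1-\tfrac1t\big)\cL_\kappa+\blkdiag\big(c_t(\theta_i)\,\tau_iC_i^\top C_i\big).
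\end{equation}
The \emph{doubled} network has the matrices $C_i\otimes I_2$ in place of $C_i$. Doubling makes room for rotations and does not affect \eqref{eq:family}.

\begin{lem}\label{lem:nec}
Let $\theta_i\ge0$ be arbitrary. Convergence on the quadratic class implies \eqref{eq:family} for $t=4$. Convergence on the monotone class for the doubled network implies \eqref{eq:family} for all $t\in(0,4]$.
\end{lem}

\begin{proof}
Take $f_i=0$. Take $g_i=0$ if $\delta_i\ge3/4$, and let $g_i$ be the indicator of $\{0\}$ otherwise. The inclusions become $a=0$ together with $v_i=0$ or $b_i=0$, respectively. For real $\zeta\in[-1,0)$, \eqref{eq:loop} has such a solution with $x^k=\zeta^{-k}x$ whenever $x$ is in the kernel of the symmetric matrix
\[
I-(1-\Delta^{-2})W^\top W-\blkdiag(s_iK_i^\top K_i),\qquad s_i=\begin{cases}-\delta_i\zeta,&\delta_i\ge3/4,\\1-\Delta^{-2},&\delta_i<3/4.\end{cases}
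\]
This matrix is $I$ at $\zeta=0$. If \eqref{eq:family} fails for $t=4$, it is not positive definite at $\zeta=-1$. It is then singular at some $\zeta\in[-1,0)$, which gives an orbit that does not converge.

Suppose now that \eqref{eq:family} fails for some $t$, and let $\zeta=e^{-\ii\omega}$ correspond to $t$. The matrix
\[
P=I-(1-1/t)W^\top W-\blkdiag(c_t(\theta_i)K_i^\top K_i)
\]
has a real eigenvector $x$ with eigenvalue at most $0$. Identify $\R^2$ with $\mathbb C$. Put $r=Wx/\Delta$ and $v_i=(R_i-|R_i|)K_ix_i/(t\zeta)$, and define $a,b$ by \eqref{eq:loop}. Substitution gives
\[
\re v_i^*b_i=0,\qquad \re x_i^*a_i=-\tfrac t2\,x_i^\top(Px)_i\ge0\qquad\text{for each }i.
\]
The complex multiples of $(x_i,a_i)$ thus form a monotone set that contains the origin, and so do those of $(v_i,b_i)$. Extend these sets to maximally monotone $F_i,H_i$. Then the origin solves \eqref{eq:kkt}, and $x^k=e^{\ii\omega k}x$ belongs to an orbit.
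\end{proof}

\begin{thm}\label{thm:exact}
Fix any connected graph, matrices $C_i$ and positive stepsizes.
\begin{enumerate}[(i)]
\item Let every $\theta_i$ lie in $[0,1]\cup[3/2,9/4]$. On each of the three classes, Algorithm 1 converges if and only if
\[
\Sigma^{-1}\succ\tfrac34\cL_\kappa+\blkdiag\big(\max\{2-\theta_i,\tfrac34\}\,\tau_iC_i^\top C_i\big).
\]
\item Let all $\theta_i$ equal $\theta\in[0,9/4]$. Algorithm 1 converges on the monotone class for the doubled network if and only if \eqref{eq:family} holds for all $t\in(0,4]$.
\end{enumerate}
\end{thm}

\begin{proof}
In (i) we have $c(\theta_i)=c_4(\theta_i)$, so Theorem~\ref{thm:suff} and Lemma~\ref{lem:nec} give the claim. They also give (ii), except for sufficiency when $\delta\in(1/2,1)$. For that case we look for multipliers with $M/Q=|R|$.

By \eqref{eq:symbols}, $|R|^2=(1+s_+t)(1+s_-t)$ with $s_\pm=1+\delta\pm\sqrt{1+4\delta}$. Here $s_+>0>s_-\ge-1/4$, with equality only for $\delta=3/4$. So $|R|^2$ is a positive multiple of $(1-\alpha\cos\omega)(1+\beta\cos\omega)$ with $0<\alpha<1$ and $0<\beta\le1$. Its derivative in $t$ at $t=2$ is $2(2\delta-1)(\delta-1)<0$, whence $\beta>\alpha$. For $\beta<1$ take
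\[
M\propto\sqrt{1-\beta^2\cos^2\omega},\qquad Q\propto\sqrt{1-\frac{(\beta-\alpha)\cos\omega}{1-\alpha\cos\omega}},
\]
normalized to equal $1$ at $\omega=0$. Both are analytic, and as power series in $\cos\omega$ all their nonconstant coefficients are nonpositive. They are therefore symmetric multipliers, and $M/Q=|R|$.

By \eqref{eq:ct}, $e=c_t(\theta)$. For $t>0$ the constraint $\Delta\eta=W\xi$ gives $\|\eta\|^2=\|W\xi\|^2/t$, so \eqref{eq:schur} is positive by \eqref{eq:family}. Being affine in $h^2$, it stays positive after scaling. For $t=0$ we have $W\xi=0$ and $e=-3\delta<0$, so it is positive again. Lemma~\ref{lem:mult} applies.

If $\beta=1$, use $\beta'<1$ in its place. Then $\lambda\ge|R|$ and $\lambda^2-|R|^2=O((1-\beta')t)$. Hence $e\to c_t(\theta)$ uniformly in $t$ as $\beta'\to1$, and positivity persists by compactness.
\end{proof}

The agents may thus use different parameters. They cannot safely keep changing them, even if all change together.

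\begin{thm}\label{thm:switch}
Let $0\le\theta'<\theta''$ and take any connected graph with $N\ge2$. Let $n=1$, $f_i=g_i=0$ and $C_i=1$, with common stepsizes $\sigma,\tau,\kappa$ such that $\sigma\tau|2-\theta|<1$ for $\theta\in\{\theta',\theta''\}$. For every sufficiently small $\kappa$, some periodic alternation between $\theta'$ and $\theta''$ has an orbit on which $x^k$ is unbounded.
\end{thm}

\begin{proof}
Restrict the iteration to an eigenvector of $W^\top W$ with eigenvalue $h^2>0$, so that $h\to0$ as $\kappa\to0$. With $q=K^\top y$ and $p=\sigma\tau(2-\theta)$ it reads
\[
x^+=x-q-hw,\qquad q^+=p(x^+-x),\qquad w^+=w+h(2x^+-x).
\]
Write its matrix as $E_h=E_0+hE_1+O(h^2)$. The eigenvalues of $E_0$ are $-p\in(-1,1)$ and a semisimple eigenvalue $1$, whose projector is $P(x,q,w)=(x-q/(1+p),0,w)$. Block diagonalization gives $E_h^{\lfloor T/h\rfloor}\to\exp(TPE_1P)P$ as $h\to0$, for each $T>0$. On the plane $q=0$ this limit is the flow of
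\[
(1+p)\dot x=-w,\qquad\dot w=x .
\]
Use each parameter for a quarter period $T=\frac\pi2\sqrt{1+p}$ of its flow. In the limit, $(x,w)=(1,0)$ goes first to $(0,\sqrt{1+p'})$ and then to $(-\sqrt{(1+p')/(1+p'')},0)$. Since $p'>p''$, the map over one period has an eigenvalue outside the unit disc for small $h$. Some orbit therefore grows exponentially, which is impossible if $x^k$ is bounded.
\end{proof}

\subsection{Special Cases}

The Laplacian is at most twice its diagonal, so \eqref{eq:lmi} follows from the local rule
\[
\sigma_i^{-1}>\tfrac32\textstyle\sum_{j\in\mathcal N_i}\kappa_{ij}+c(\theta_i)\tau_i\|C_i\|^2\qquad(i=1,\dots,N).
\]
No agent needs to know another agent's parameter. The rule is sharp in the range of Theorem~\ref{thm:exact}(i): on a bipartite graph with $C_i=I$, equality for all $i$ violates \eqref{eq:lmi} along the vector that has opposite signs on the two sides.

The experiments of \cite{LSP} use $\theta=0,\frac12,\frac32,2$. Condition \eqref{eq:old} applies the factors $3,\frac74,\frac34,1$ to both the graph and the data. By Theorem~\ref{thm:exact}, the exact factors are $\frac34$ for the graph and $2,\frac32,\frac34,\frac34$ for the data.

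\section{Optimal Stepsize Constants}\label{sec:const}

From now on $\theta$ is common. For each class consider the infimum of the numbers $c>0$ such that
\begin{equation}\label{eq:scalar}
\Sigma^{-1}\succ c\,(\cL_\kappa+C^\top\Gamma C)
\end{equation}
implies convergence on that class for every network. Denote these infima by $c_{\rm quad}(\theta)\le c_{\rm cvx}(\theta)\le c_{\rm mon}(\theta)$. Our lower bounds use a single agent, so the results below hold equally for the best factor in \eqref{eq:old}.

The update of $w$ is the update of a dual block with $H=0$, whatever $\theta$ is. For upper bounds we may therefore merge $w$ into $y$ and $W$ into $K$. Then $W,r,\eta$ disappear and \eqref{eq:scalar} becomes $c\|K\|^2<1$.

\begin{thm}\label{thm:const}
For every $\theta\ge0$,
\[
c_{\rm mon}(\theta)=c(\theta),\qquad c_{\rm quad}(\theta)=\max\{2-\theta,\ 3/4,\ 2\theta-4\}.
\]
\end{thm}

\begin{proof}
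\emph{Monotone class.} Theorem~\ref{thm:suff} and Lemma~\ref{lem:nec} give $\sup_tc_t(\theta)\le c_{\rm mon}(\theta)\le c(\theta)$. By \eqref{eq:ends} the bounds agree on the three affine pieces of \eqref{eq:c}. If $\delta\in(1/2,1)$ or $\delta<-1$, the number $t=2(1+\delta)/(\delta(2-\delta))$ lies in $(0,4)$ and gives $|R|=1$. For this $t$, \eqref{eq:ct} with $\lambda=1$ and the second row of the table give $c_t(\theta)=c(\theta)$.

\emph{Quadratic class, upper bound.} Assume $\|K\|^2\max\{\delta,3/4,-2\delta\}<1$. The map $\cT$ is linear. For complex vectors $a\in Fx$ and $b\in Hv$, the numbers $x^*a$ and $v^*b$ are real and nonnegative.

Suppose that $1/\zeta$ is an eigenvalue, with $|\zeta|\le1$ and $\zeta\ne1$. Then \eqref{eq:loop} holds for some $(x,v)\ne0$. If $x=0$, then $v^*b=-\Delta\|v\|^2$, which is impossible. So let $\|x\|=1$ and put
\[
s=\|Kx\|^2<\tfrac43,\qquad p=\delta s\in(-\tfrac12,1),\qquad \alpha=\frac1{1+x^*a},\qquad\beta=\frac{\|v\|^2}{\|v\|^2+v^*b},
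\]
with $\beta=0$ if $v=0$. Write $|v^*Kx|^2=\varrho s\|v\|^2$ with $\varrho\in[0,1]$. Taking inner products in \eqref{eq:loop} gives
\[
x^*a+\Delta(1+p\zeta)=-\zeta(Kx)^*v,\qquad v^*b+\Delta\|v\|^2=\zeta^{-1}R\,v^*Kx .
\]
Hence $\zeta$ is a root of
\[
\chi(\zeta)=(1-\alpha\zeta+p\alpha\zeta\Delta)(1-\beta\zeta)+\alpha\beta\varrho sR=1+\chi_1\zeta+\chi_2\zeta^2+\chi_3\zeta^3 .
\]
By the Schur--Cohn test, such a cubic has no root in the closed unit disc if $|\chi_3|<1$, $\chi(\pm1)>0$ and $D:=1-\chi_2+\chi_1\chi_3-\chi_3^2>0$. Here $\chi_3=p\alpha\beta(1-\varrho)$ and
\begin{align*}
\chi(1)&=(1-\alpha)(1-\beta)+\alpha\beta\varrho s,\\
\chi(-1)&=(1+\alpha-2p\alpha)(1+\beta-2\beta\varrho)+\beta\varrho(2+2\alpha-3\alpha s)>0,\\
D&=1-\alpha\beta+\alpha\beta\varrho s+p\alpha(1-\beta)+\chi_3\big(2-\alpha-\beta+p\alpha(1-\beta)+2\alpha\beta\varrho s\big).
\end{align*}
Both $\alpha(1-\beta)$ and $\alpha\beta(2-\alpha-\beta)$ are at most $1-\alpha\beta$. Therefore
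\[
D\ge\min\{1,1+2p\}\,(1-\alpha\beta+\alpha\beta\varrho s).
\]
The test applies when $\alpha,\beta<1$, and by continuity there is never a root in the open disc. A nonreal root on the circle forces $D=0$. Then $\alpha=\beta=1$ and $\varrho s=0$, so $\chi=\Delta^2(1+p\zeta)$, which has only real roots. Thus no such eigenvalue exists.

It remains to exclude a Jordan block at $1$. It would give an orbit that is affine in $k$, with slope $(\dot x,\dot v)\ne0$. The nonnegative polynomials $\ip{a^k}{x^k}$ and $\ip{b^k}{v^k}$ have $k^2$ coefficients $\mp\ip{\dot v}{K\dot x}$, so this number is zero. Their sum is then affine in $k$ with slope $-\ip{\dot x}{(I+\delta K^\top K)\dot x}-\|\dot v\|^2<0$, a contradiction. Hence the powers of $\cT$ converge.

\emph{Quadratic class, lower bound.} Lemma~\ref{lem:nec} gives $c_{\rm quad}\ge\max\{\delta,3/4\}$. For the last term we use two lines in the plane, a device that \cite{DY} applies to a different splitting. Let $3/4<1/s<-2\delta$, $p=\delta s$ and $\varrho=1+1/(2p)\in(0,1)$. Take $K=\sqrt s\,I_2$. Let $f$ and $g^*$ be the indicators of two lines through $0$ whose angle has squared cosine $\varrho$. Projecting \eqref{eq:loop} onto these lines gives a $2\times2$ system with determinant
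\[
\Delta^2(1+p\zeta)+\varrho sR=\zeta\big(\varrho s(2+(\delta t-1)\zeta)-t(1+p\zeta)\big).
\]
It vanishes at $t=2\varrho s\in(0,4)$, which gives an orbit that oscillates forever.
\end{proof}

Thus $c_{\rm quad}$ grows linearly and $c_{\rm mon}$ quadratically. The convex class follows neither.

\begin{thm}\label{thm:log}
There are absolute constants $\gamma_1,\gamma_2>0$ such that, for all sufficiently large $\theta$,
\[
\gamma_1\,\theta\log^2\theta\le c_{\rm cvx}(\theta)\le\gamma_2\,\theta\log^2\theta .
\]
The lower bound is witnessed by periodic orbits for polyhedral costs.
\end{thm}

\begin{proof}[Proof of the upper bound]
We construct multipliers with equal first moments, with $\re(M\Delta)/t$ and $\re(\bar Q\Delta)/t$ bounded away from zero, and with
\begin{equation}\label{eq:disc}
4\re\big(M\Delta(c+\delta\zeta)\big)\re(\bar Q\Delta)\ge|M-\bar RQ|^2
\end{equation}
for some $c\ge6|\delta|$ of order $|\delta|\log^2|\delta|$. By \eqref{eq:disc}, $\cH$ is the sum of $t^{-1}\re(M\Delta)(\|\xi\|^2-c\|K\xi\|^2)$ and a positive semidefinite form that is definite on $\{\xi=0\}$. So Lemma~\ref{lem:mult} applies whenever $c\|K\|^2<1$.

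\emph{The multipliers.} Let $\gamma\le1/32$ be a small absolute constant, and put
\[
L=\sqrt{|\delta|/\gamma},\qquad \ell=\log L\ge2,\qquad \vartheta=1-1/L,\qquad \Lambda=\log(1-\vartheta\zeta)=-\sum_{j\ge1}\vartheta^j\zeta^j/j .
\]
Fix a smooth even $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $|\omega|\le\pi$ let $\chi_0=\chi(L\omega)$, $\chi_1=\chi(L\omega/2)$ and $\psi=1-\chi_0$. With $p_j=L^{-1}(1+|j|/L)^{-4}$ define
\[
M_0=1+\sum_jp_j(1-\zeta^j),\qquad
M=M_0(1-|\delta|t\chi_1)+\psi|\delta|t(1-\Lambda/\ell),\qquad Q=M_0+\gamma\psi(1+\Lambda/\ell).
\]
The function $M_0$ is real and $1\le M_0=O(1)$.

The nonconstant Fourier coefficients of $1+\Lambda/\ell$ are nonpositive. So are those of $t(1-\Lambda/\ell)$, because the sequence $1,\vartheta/\ell,\vartheta^2/(2\ell),\dots$ is convex. It remains to consider the terms that contain cutoffs. The functions
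\[
|\delta|t\chi_1,\qquad\chi_0|\delta|t(1-\Lambda/\ell),\qquad\gamma\chi_0(1+\Lambda/\ell)
\]
are supported in $|\omega|\le4/L$, and their derivatives of order $m\le4$ are $O(\gamma L^m)$. Their Fourier coefficients are real and, by integration by parts, $O(\gamma p_j)$. Since $(p*p)_j=O(p_j)$, the same holds for $M_0|\delta|t\chi_1$. For small $\gamma$ the coefficients $-p_j$ of $M_0$ dominate all these terms. Hence $M$ and $Q$ are multipliers. They are real near $\omega=0$, so their first moments vanish.

\emph{The inequality.} Fix $\gamma$, and let $\lesssim$ hide absolute constants. By symmetry take $\omega\in[0,\pi]$. Then $\im\Lambda\ge0$, and $\im\Lambda\gtrsim1$ on $[1/L,\pi/2]$. Put $Y=1+\psi L^2t$ and $U=t+\psi\omega/\ell$. We have
\[
\re M\gtrsim Y,\qquad-\im M=\gamma\psi L^2t\,\im\Lambda/\ell,\qquad\re Q\ge1,\qquad\im Q=\gamma\psi\,\im\Lambda/\ell .
\]
In particular $\re(M\Delta)\gtrsim t$. For $c\ge6|\delta|$, \eqref{eq:symbols} shows that $\Delta(c+\delta\zeta)$ has real part at least $ct/4$ and imaginary part at least $\frac c2\sin\omega$. Since $\psi=0$ for $\omega\le1/L$, it follows that
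\[
\re\big(M\Delta(c+\delta\zeta)\big)\gtrsim cYU,\qquad \re(\bar Q\Delta)\gtrsim U .
\]
For $\omega\le2/L$ we have $\chi_1=1$ and $\bar R=1-|\delta|t+O(Lt)$. Hence $|M-\bar RQ|\lesssim Lt+\psi\lesssim L\ell U$. For $\omega\ge2/L$ we have $\psi=1$ and $|M-\bar RQ|^2\lesssim L^4t^2\lesssim L^2\ell^2YU^2$. So \eqref{eq:disc} holds when $c$ is a large constant multiple of $L^2\ell^2$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\gamma$ be a new small absolute constant, $\ell=\lfloor\frac14\log_2|\delta|\rfloor$ and $c=\gamma^2\ell^2|\delta|/9$. We build a cycle for one agent with $K=c^{-1/2}I$, which shows that $c_{\rm cvx}\ge c$. Terms $o(1)$ refer to $\theta\to\infty$ with $\gamma$ fixed, and constants hidden by $\lesssim$ do not depend on $\gamma$.

Let $\zeta=e^{-\ii\omega}$, $X,V\ge0$ and $Z\in\mathbb C$ satisfy $XV\ge c|Z|^2$. Then there are $\hat x,\hat v\in\mathbb C^2$ with $\|\hat x\|^2=X$, $\|\hat v\|^2=V$ and $-c^{-1/2}\zeta\hat x^*\hat v=Z$. The vectors $\hat a,\hat b$ given by \eqref{eq:loop} satisfy
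\[
\alpha:=\hat x^*\hat a=Z-\Delta(1+\delta\zeta/c)X,\qquad\beta:=\hat v^*\hat b=-R\bar Z-\Delta V .
\]
We will choose $X,V,Z$ as smooth functions of $\omega$, compactly supported in $(0,\pi)$, such that for all integers $j\ne0$
\begin{equation}\label{eq:cyc}
I_\alpha(j):=\int_0^\pi\re\big(\alpha(1-\zeta^j)\big)\,d\omega>0,\qquad I_\beta(j):=\int_0^\pi\re\big(\beta(1-\zeta^j)\big)\,d\omega>0 .
\end{equation}

\emph{Step 1: the spectrum.} Fix a smooth probability density $\phi$ supported in $(1,2)$. For $1\le l\le\ell-1$ put
\[
\omega_l=2^l|\delta|^{-1/2},\qquad\phi_l(\omega)=\phi(\omega/\omega_l)/\omega_l,\qquad z_l=l(\ell-l).
\]
Let $p_l=\gamma\ell l^2$ for $l\ge2$ and $q_l=\gamma\ell(\ell-l)^2$ for $l\le\ell-2$. Define $p_1$ and $q_{\ell-1}$ by
\begin{equation}\label{eq:moments}
\sum_lp_l/\omega_l=0,\qquad\sum_lq_l\omega_l=0 .
\end{equation}
Then $|p_1|,|q_{\ell-1}|\le11\gamma\ell$. Let $\epsilon_1=1$, $\epsilon_{\ell-1}=-1$, and $\epsilon_l=0$ otherwise. On the band $[\omega_l,2\omega_l]$ define $Z$, and then $X$ and $V$, by
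\[
Z=(1+\ii\epsilon_l)z_l\omega_l^{-2}\phi_l,\qquad\im\alpha=-p_l\omega_l^{-2}\phi_l,\qquad\im\beta=-|\delta|q_l\phi_l .
\]
Outside the bands all three vanish.

On the bands $\omega\le|\delta|^{-1/4}$, so $\omega\ell^3=o(1)$. Also $\delta/c=o(1)$, and $-R=|\delta|\omega_l^2\vartheta(1+O(\omega))$ with $\vartheta=(\omega^2-1/|\delta|)/\omega_l^2\in[3/4,4]$. Therefore
\[
\omega X=(1+o(1))(p_l+\epsilon_lz_l)\,\omega_l^{-2}\phi_l,\qquad V\sin\omega=(q_l-\vartheta\epsilon_lz_l+o(1))\,|\delta|\phi_l .
\]
For $1<l<\ell-1$ we have $p_lq_l=\gamma^2\ell^2z_l^2$. In each of the two end bands, for small $\gamma$, one of $p_l+\epsilon_lz_l$ and $q_l-\vartheta\epsilon_lz_l$ is at least $\gamma\ell$ and the other is $(1-o(1))\gamma\ell z_l^2$. Since $\omega\le2\omega_l$, in all cases $X,V\ge0$ and
\[
XV\ge(1-o(1))\gamma^2\ell^2|\delta||Z|^2/8\ge c|Z|^2 .
\]
The same expansions give $\re\alpha\ge\frac12z_l\omega_l^{-2}\phi_l$ and $\re\beta\ge\frac12|\delta|z_l\phi_l$.

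\emph{Step 2: proof of \eqref{eq:cyc}.} Put $s_l=|j|\omega_l$ and $\Phi(s)=\int\phi(y)\sin(sy)\,dy$. For $s>0$,
\[
\int\phi(y)(1-\cos sy)\,dy\gtrsim\min\{1,s^2\},\qquad|\Phi(s)|\lesssim\min\{s,s^{-1}\},\qquad|\Phi(s)-\Phi'(0)s|\lesssim\min\{s,s^3\}.
\]
For small $\gamma$ it thus suffices to show that
\begin{equation}\label{eq:two}
\Big|\sum_lp_ls_l^{-2}\Phi(s_l)\Big|\lesssim\gamma\sum_lz_l\min\{1,s_l^{-2}\},\qquad
\Big|\sum_lq_l\Phi(s_l)\Big|\lesssim\gamma\sum_lz_l\min\{1,s_l^2\}.
\end{equation}
By \eqref{eq:moments} we may subtract $\Phi'(0)s_l$ from $\Phi(s_l)$ in either sum. We also use $\sum_{l\le m}z_l\ge\ell m^2/6$ and $z_l=z_{\ell-l}$.

Consider the first inequality. If $s_1\ge1$, its left side is $\lesssim\gamma\ell s_1^{-2}$, and the term $l=1$ on the right suffices. Otherwise let $m$ be the last index with $s_m<1$. After the subtraction the left side is $\lesssim\gamma\ell\sum_ll^22^{-|l-m|}\lesssim\gamma\ell m^2$, and the terms $l\le m$ on the right suffice.

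Consider the second. If $s_{\ell-1}\le1$, the subtraction bounds its left side by $O(\gamma\ell s_{\ell-1}^3)$, and the term $l=\ell-1$ suffices. Otherwise let $m$ be the first index with $s_m>1$. The left side is $\lesssim\gamma\ell\sum_l(\ell-l)^22^{-|l-m|}\lesssim\gamma\ell(\ell-m)^2$, and the terms $l\ge m$ suffice. This proves \eqref{eq:two}, and hence \eqref{eq:cyc}.

\emph{Step 3: a finite cycle.} The Fourier coefficients of $\alpha$ and $\beta$ decay rapidly. Hence $I_\alpha(j)$ and $I_\beta(j)$ have positive limits as $|j|\to\infty$, and are bounded away from zero for $j\ne0$. Replace the integrals by Riemann sums over the multiples $\omega$ of $2\pi/P$ in $(0,\pi)$. By Poisson summation the errors tend to zero as $P\to\infty$, uniformly in $|j|\le P/2$. Fix an integer $P$ for which the sums are positive whenever $P\nmid j$.

Let $x^k$ be the direct sum of the vectors $e^{\ii\omega k}\hat x(\omega)$ over these frequencies, viewed as a real vector. Define $v^k,a^k,b^k$ likewise. These sequences have period $P$ and mean zero, and they satisfy \eqref{eq:loop}. Moreover
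\[
\ip{x^k}{a^k-a^{k-j}}>0,\qquad\ip{v^k}{b^k-b^{k-j}}>0\qquad(P\nmid j).
\]
So the polyhedral functions $f=\max_j\ip{a^j}{\cdot}$ and $g^*=\max_j\ip{b^j}{\cdot}$ satisfy $a^k\in\partial f(x^k)$ and $b^k\in\partial g^*(v^k)$. Since the means vanish, the origin solves \eqref{eq:kkt}. It also lies in the relative interior of $\operatorname{dom}g=\operatorname{conv}\{b^j\}$, so the constraint qualification of \cite{LSP} holds. The algorithm thus has an orbit on which $x^k$ is periodic and not constant.
\end{proof}

\section{Conclusions}

The parameter of the algorithm in \cite{LSP} can be chosen privately. Each agent contributes the coefficient $c(\theta_i)$ to the stepsize condition, and the graph contributes $3/4$. For parameters in $[0,1]\cup[3/2,9/4]$ the resulting matrix inequality is exact on every network. Changing the parameter indefinitely can cause divergence. For large $\theta$, the optimal constants for quadratic costs, convex costs and monotone operators have the three different orders $\theta$, $\theta\log^2\theta$ and $\theta^2$.

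Two questions are not settled here. The first is the exact value of $c_{\rm cvx}$ on $(1,3/2)$, where Theorem~\ref{thm:const} locates it within a factor $13/12$, and on $(9/4,\infty)$, where we have bounds and its order of growth. The second is the exact stepsize region of a given network outside the cases of Theorem~\ref{thm:exact}.

\end{document}
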